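# Sharp Lower Bounds on Forgetting for Memory Buffers in Realizable Continual Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Replaying stored samples is a standard remedy for forgetting in continual learning (CL). Closed-form analyses of replay commonly assume isotropic Gaussian features and treat the buffer as newly drawn at every task. We determine what a buffer of $M$ samples can guarantee without these assumptions. Our tasks share a noiseless linear ground truth, the features and the ground truth have norm at most one, and the feature distribution may change between tasks. Each task is trained to interpolation.

Over long task sequences, the worst-case forgetting of reservoir sampling in dimension $d$ is within $4/M$ of $\min\{\log(d+1),W(M)\}/M$, where $W(M)\sim\log M$ is the Lambert function. The lower bound holds for every data-independent storage and replay schedule that does not know the number of tasks. When the dimension is unrestricted and the whole buffer is replayed, it also holds for selection by losses or gradients, and the optimum over all selection rules with lookahead is exactly $1/(M+1)$. In unrestricted dimension, treating the reservoir as newly drawn understates its worst-case forgetting by a factor tending to four as $M\to\infty$.

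## 1 Introduction

A continual learner fits tasks one after another and should remain accurate on the earlier ones. Without memory this can fail almost completely, even when a single linear model fits every task (Evron et al., 2022). The usual defense is to keep a small buffer of old samples and train on it together with each new task.

The paper *Towards Understanding Memory Buffer Based Continual Learning* (Anonymous, n.d.) studies reservoir sampling and full rehearsal with isotropic Gaussian features. It concludes that memory helps when tasks are similar, that a bigger buffer calls for a bigger model, and that forgetting disappears as the model grows. Its recursion treats the buffer features as independent of the current model, as if they had never been trained on. We ask how far such guarantees can be extended. We keep the same training rule and give all tasks the same ground truth, but we let the feature distribution change and make the buffer hold actual past samples.

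A lower bound faces two obstacles. (i) It is not enough that the buffer misses a direction. The task sequence must move almost all of the model's error into that direction without knowing which one it is. (ii) The learner can store and replay the samples that cause this movement. We handle (i) with a slowly rotating constraint, under which replay itself directs the error into the unprotected directions. We handle (ii) by hiding the constraint, either at rare times or in unused dimensions.

**Table 1.** Worst-case forgetting in the model of Section 3, with unrestricted dimension. Rows with $M$ refer to long task sequences, and $N$ is the number of past samples.

| Memory | Lower bound | Upper bound |
|---|---|---|
| Reservoir sampling | $(W(M)-4)/M$ | $W(M)/M$ |
| Best data-independent schedule, horizon unknown | $(W(M)-4)/M$ | $W(M)/M$ |
| Best score-based rule, whole replay | $(W(M)-4)/M$ | $W(M)/M$ |
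| Best online rule, whole replay | $1/(M+1)$ | $22/M$ |
| Best rule with lookahead, whole replay | $1/(M+1)$ | $1/(M+1)$ |
| Newly drawn buffer | $(1-o(1))\frac{\log M}{4M}$ | $\frac{\log M+3}{4M}$ |
| Full rehearsal | $(1-o(1))\frac{\log N}{4N}$ | $\frac{\log N+3}{4N}$ |

We make three contributions within this model.

- We find the worst-case forgetting of reservoir sampling up to $4/M$ for every buffer size and dimension. No data-independent schedule with unknown horizon improves on it by more than $4/M$.
- For learners that replay their whole buffer, we construct high-dimensional task sequences that defeat data-dependent selection. The resulting lower bounds are matched both for score-based rules and for arbitrary rules.
- We separate stored buffers from newly drawn ones. In unrestricted dimension, the gap is asymptotically a factor of four for reservoir sampling. It is at least of order $\log M$ for the best data-independent schedules with unknown horizon.

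## 2 Related Work

**Memory buffer-based CL.** Lin et al. (2023) give exact errors for Gaussian linear CL without memory. Anonymous (n.d.), Banayeeanzade et al. (2024), Deng et al. (2025) and He et al. (2026) analyze rehearsal in related linear models. Deng et al. state the assumption of fresh memory samples explicitly. Mahdaviyeh et al. (2025) construct noiseless tasks on which replay increases forgetting. Our question is the best guarantee achievable with a given buffer size.

**Theoretical analysis of CL.** Knoblauch et al. (2020) and Chen et al. (2022) prove memory lower bounds in set-theoretic and PAC models. Hung et al. (2026) bound forgetting under cyclic task orders for kernel models restricted to a coreset.

**Matrix approximation.** Our upper bounds serve to show that the lower bounds are sharp, and they adapt established tools. The order $\log M/M$ is familiar from uniform Nyström sampling (Gittens, 2011; Bach, 2013; Rudi et al., 2015), as is the coupon-collector obstruction. We obtain the constants with trace exponentials in the style of Tropp (2012). Lemma 5 applies the barrier method of Batson et al. (2012) and Spielman & Srivastava (2012), whose connection to column selection is developed by Cai et al. (2023). Lemma 6 combines Frequent Directions (Liberty, 2013) with an online barrier, an idea also used by Cohen et al. (2016).

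The closest construction is that of Evron et al. (2022), who rotate tasks slowly to drive the forgetting of a memoryless learner towards one. We borrow the slow rotation. Our constructions add three things: (1) they locate the most important direction that an unknown buffer has missed; (2) they work when the learner stores and replays samples; (3) they match the upper bounds in the leading constant.

## 3 Preliminary

### 3.1 Problem setup

There are $T$ tasks. The dataset $\mathcal D_t$ consists of $s\ge1$ samples whose features are drawn from a distribution on $\mathbb R^d$ with second moment $\Sigma_t$. The distributions are fixed in advance and all samples are independent.

**Assumption 1.** *All features satisfy $\|x\|\le1$, and all labels equal $x^\top w^*$ for one vector with $\|w^*\|\le1$.*

Rescaling a sample does not affect the training rule below. Thus standard Gaussian features with a common ground truth correspond to the special case $\Sigma_t=I/d$.

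We write $N=s(T-1)$ and $\bar\Sigma=\frac1{T-1}\sum_{t<T}\Sigma_t$. Matrix norms are spectral and logarithms are natural. The number $W(M)$ solves $We^W=M$, so $W(M)=\log M-\log\log M+o(1)$.

### 3.2 Memory buffer

#### 3.2.1 Stored buffers

A stored buffer of capacity $M\ge1$ satisfies
$$\mathcal M_1=\emptyset,\qquad \mathcal M_{t+1}\subseteq\mathcal M_t\cup\mathcal D_t,\qquad |\mathcal M_t|\le M.$$
At task $t$ the learner replays a set $\mathcal R_t\subseteq\mathcal M_t$. *Whole replay* means $\mathcal R_t=\mathcal M_t$ for all $t$, as in Anonymous (n.d.).

- *Reservoir sampling* makes $\mathcal M_t$ a uniformly random $M$-subset of the past samples, once there are that many. It uses whole replay.
- An *oblivious schedule* chooses the indices in $\mathcal M_t$ and $\mathcal R_t$, for $t=1,2,\dots$, by any random process that is independent of the data and does not depend on $T$.
- A *score-based rule* uses whole replay. It may select using $T$, arrival times, private randomness and the iterates so far. It may also use the labels and feature norms of the samples seen so far, and their predictions, losses and loss gradients at those iterates.

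#### 3.2.2 Fresh and full rehearsal buffers

At each task $t>M$, the *fresh buffer* picks $M$ distinct past tasks uniformly and replays one new independent sample from each. Its earlier behavior does not affect our results. This is the long-horizon form of the reservoir model analyzed by Anonymous (n.d.). *Full rehearsal* replays all past samples.

### 3.3 Training setting

We start at $w_0=0$. The iterate $w_t$ is the point closest to $w_{t-1}$ that fits $\mathcal D_t\cup\mathcal R_t$. Equivalently, the error $z_t=w^*-w_t$ is the orthogonal projection of $z_{t-1}$ onto the complement of the training features. In particular, $\|z_t\|\le1$.

## 4 Theoretical Results on Forgetting and Generalization

The error on task $i$ is $\mathcal L_i(w)=(w-w^*)^\top\Sigma_i(w-w^*)$. Forgetting and overall generalization error are
$$F_T=\frac1{T-1}\sum_{i<T}\big(\mathcal L_i(w_T)-\mathcal L_i(w_i)\big),\qquad G_T=\frac1T\sum_{i\le T}\mathcal L_i(w_T).$$

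**Definition 1.** *For fixed $M$ and $s$, the worst-case forgetting of a rule is $\mathfrak F_d=\limsup_{T\to\infty}\sup\mathbb E[F_T]$. The supremum is over task sequences in $\mathbb R^d$ satisfying Assumption 1. For $\mathfrak F_\infty$ it is also over $d$.*

If $Q$ projects onto the complement of the features in $\mathcal R_T$, then
$$F_T\le z_T^\top\bar\Sigma z_T\le\|Q\bar\Sigma Q\|.\tag{1}$$
Our upper bounds control the middle term, which differs from $G_T$ by at most $1/T$. Hence all our bounds on $\mathfrak F_d$ remain true with $G_T$ in place of $F_T$.

### 4.1 Reservoir sampling and oblivious schedules

Let $\Lambda_d=\min\{\log(d+1),W(M)\}$ and $\Lambda_\infty=W(M)$.

**Theorem 1.** *Under Assumption 1, for all $M,s\ge1$ and $1\le d\le\infty$, every oblivious schedule has*
$$\mathfrak F_d\ge\frac{\Lambda_d-4}{M}.$$
*Reservoir sampling satisfies $\mathbb E[F_T]\le\Lambda_d/M+\log(M+1)/N$ whenever $N\ge M$. In particular, it has $\mathfrak F_d\le\Lambda_d/M$.*

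*Proof sketch.* First, we repeat a distribution on orthogonal directions for which the buffer misses a direction of probability about $\Lambda_d/M$. Second, we find a time window in which each stored old sample is replayed either regularly or never. Third, we place a slowly rotating constraint at widely spaced times in that window, which moves the error into the unprotected directions. The upper bound follows from a trace-exponential supermartingale. Appendix B gives the proof. □

**Remark 1.** Up to $4/M$, the worst-case forgetting of a reservoir grows like $\log d/M$ until $d$ is about $M/\log M$, and then stays constant. So when feature distributions can change, enlarging the model cannot remove forgetting, and it can increase the buffer size needed for a given guarantee.

### 4.2 Data-dependent memory buffers

**Theorem 2.** *Under Assumption 1 and whole replay, the following hold for all $M,s\ge1$.*

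*(a) Every score-based rule has $\mathfrak F_\infty\ge(W(M)-4)/M$.*

*(b) Every stored buffer has $\mathfrak F_\infty\ge1/(M+1)$, even if its selection rule sees the entire stream in advance. Some such rule attains equality.*

*(c) A deterministic online rule, keeping $O(Md)$ real numbers besides the buffer, has $\mathbb E[F_T]\le22/M+N^{-1/2}$ for every $T\ge2$.*

*Proof sketch.* We give each rotating constraint a large component in a new coordinate. A stored constraint can then be kept satisfied by a small change in that coordinate. Replaying $M$ of them barely slows the rotation, while the long sequence of new constraints completes it. Appendix C proves this and constructs the rules in (b) and (c). □

**Remark 2.** The bound $(1-\varepsilon)/(M+1)$ needs only $T,d\le\mathrm{poly}(M/\varepsilon)$. Likewise, $T,d\le\mathrm{poly}(M)$ suffice to force forgetting $(1-o(1))\log M/M$ on every score-based rule, including reservoir sampling. See Appendix C.1.

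### 4.3 Fresh and full rehearsal memory buffers

**Theorem 3.** *Under Assumption 1, the fresh buffer satisfies, as $M\to\infty$,*
$$\frac{\log M-2\log\log M-O(1)}{4M}\le\mathfrak F_\infty\le\frac{\log M+3}{4M}.$$
*For full rehearsal, the supremum of $\mathbb E[F_T]$ over all dimensions and task sequences satisfies the same bounds with $N$ in place of $M$.*

*Proof sketch.* In both cases the final error is a projection of a vector that is independent of the replayed samples. One projection can transfer only a fraction $\sin^2\theta\cos^2\theta\le1/4$ of a vector's squared norm to an orthogonal direction. Appendix D makes this precise and gives a matching example. □

**Proposition 1.** *Under Assumption 1, each of the following data-independent methods has $\mathfrak F_\infty\le1/(M+1)$. Here $J$ is uniform on $\{0,\dots,M\}$.*

*(a) At each task, draw a new $J$ and replay $J$ random samples of the fresh buffer.*

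*(b) Knowing $T$, maintain a reservoir, replay nothing before task $T$, and then replay $J$ random samples from it.*

**Remark 3.** By Theorems 1 and 3, the ratio of $\mathfrak F_\infty$ for the stored reservoir to that for the fresh buffer tends to four. Proposition 1(a) gives a larger discrepancy: freshness lets a data-independent method remove the logarithm, which no oblivious schedule can do with stored samples. Proposition 1(b) shows that the unknown horizon in Theorem 1 and the whole replay in Theorem 2(a) cannot be dropped.

## 5 Conclusion

In realizable continual linear regression with unrestricted dimension, oblivious schedules and score-based rules incur worst-case forgetting $(1-o(1))\log M/M$, and reservoir sampling attains this rate. Selection based on feature directions removes the logarithm. Under whole replay, no choice of stored samples improves on $1/(M+1)$.

**Limitation:** The results concern noiseless linear models trained to interpolation. The hard sequences are not isotropic, so they limit extensions of the Gaussian theory without testing its formulas. We have not optimized the constant $22$, which beats the reservoir bound only for very large $M$. The lower bounds do not cover synthetic samples or data-dependent retrieval of part of the buffer.

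## A Useful Lemmas

### A.1 Properties of random projectors

**Lemma 1.** *Let $Q$ be an orthogonal projector and $H=QHQ\succeq0$. Let $x$ be random with $\|x\|\le1$, put $R=Q\,\mathbb E[xx^\top]Q$, and let $Q'$ project onto $\operatorname{range}(Q)\cap x^\perp$. For every convex $\varphi:[0,\infty)\to[0,\infty)$,*
$$\mathbb E\operatorname{tr}[Q'\varphi(Q'HQ')]\le\operatorname{tr}[\varphi(H)(Q-R)].$$

*Proof.* Apply Jensen's inequality $\varphi(y^\top Hy)\le y^\top\varphi(H)y$ to an orthonormal eigenbasis of $Q'HQ'$ on $\operatorname{range}(Q')$. This gives $\operatorname{tr}[Q'\varphi(Q'HQ')]\le\operatorname{tr}[Q'\varphi(H)]$. Since $Q-Q'$ projects onto the span of $Qx$ and $\|Qx\|\le1$, we have $Q-Q'\succeq Qxx^\top Q$. Take expectations. □

**Lemma 2.** *Let $x_1,\dots,x_m$ be independent with norms at most one, and let $\Gamma=\sum_j\mathbb E[x_jx_j^\top]$. Let $Q$ project onto the complement of these vectors and of a fixed subspace. For every fixed $z$ with $\|z\|\le1$,*
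$$\mathbb E\|Q\Gamma Q\|\le\log(m+1),\qquad \mathbb E[z^\top Q\Gamma Qz]\le\frac{\log m+3}{4}.$$

*Proof.* We may take $\|z\|=1$. Fix $L\ge0$. Let $Q_j$ be the projector after $j$ vectors, and put
$$H_j=Q_j\Big(Lzz^\top+\sum_{i\le j}\mathbb E[x_ix_i^\top]\Big)Q_j.$$
Condition on the first $j-1$ vectors. Write $H=H_{j-1}$ and $R=Q_{j-1}\mathbb E[x_jx_j^\top]Q_{j-1}$. Lemma 1, applied to $H+R$ with $\varphi(r)=e^r-1$, gives
$$\mathbb E\operatorname{tr}(e^{H_j}-I)\le\operatorname{tr}[(e^{H+R}-I)(I-R)]\le\operatorname{tr}(e^H-I)+1.$$
The last step uses $\operatorname{tr}R\le1$ and $\operatorname{tr}e^{H+R}-\operatorname{tr}(e^{H+R}R)\le\operatorname{tr}e^H$, which follows from convexity of $r\mapsto\operatorname{tr}e^{H+rR}$. Therefore $Z=\|H_m\|$ satisfies $\mathbb Ee^Z\le e^L+m$. Taking $L=0$ proves the first claim by Jensen's inequality.

Now take $L=\log m$ and put $\beta=\|Qz\|^2\in[0,1]$. Testing $H_m$ on $Qz$ gives $z^\top Q\Gamma Qz+L\beta^2\le Z\beta$. Hence
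$$z^\top Q\Gamma Qz\le L\beta(1-\beta)+(Z-L)_+\le L/4+e^{Z-L-1}.$$
The last term has expectation at most $2/e<3/4$. □

Let $S=\sum xx^\top$, summed over the $N$ past samples. Independence gives $\mathbb E\|S/N-\bar\Sigma\|_F^2\le1/N$, so
$$\mathbb E\|S/N-\bar\Sigma\|\le N^{-1/2}.\tag{2}$$

### A.2 The distribution of the old tasks

**Lemma 3.** *Let $1<a\le W(M)$. There is a probability vector $p$ with at most $e^a+1$ atoms with the following property. After at most $M$ independent draws, the largest probability $p_*$ of an unseen atom (zero if there is none) satisfies $\mathbb Ep_*\ge(a-3.4)/M$.*

*Proof.* For each integer $1\le c<a$, create $\lfloor e^a2^{-c}\rfloor$ atoms of probability $(a-c)/M$, and call them level $c$. There are at most $e^a$ atoms, of total mass less than $ae^a/M\le1$. Put the remaining mass on one more atom.

It suffices to consider exactly $M$ draws. We have $a/M\le e^{-W(M)}<1/2$ and $a^2/M\le W(M)e^{-W(M)}\le1/e$. Since $1-r\ge e^{-r-r^2}$ on $[0,1/2]$, the expected number of unseen atoms at level $c$ is
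$$\mu_c\ge\tfrac12e^a2^{-c}e^{-(a-c)-1/e}\ge\tfrac13(e/2)^c.$$
Occupancy counts are negatively associated (Dubhashi & Ranjan, 1998), so the probability that all atoms in a set are seen is at most the product of their individual probabilities of being seen. Level $c$ is therefore fully seen with probability at most $e^{-\mu_c}$.

Let $c_*$ be the first level with an unseen atom, or $\lceil a\rceil$ if there is none. Then $Mp_*\ge a-c_*$, and
$$\mathbb Ec_*\le1+\sum_{c\ge1}\exp\!\big(-\tfrac13(e/2)^c\big)<3.4.\qquad\square$$

### A.3 The rotating constraint

Theorems 1 and 2 use the following setup. Fix $\varepsilon\in(0,1)$, a probability vector $(p_1,\dots,p_k)$, and orthonormal vectors $b_0,\dots,b_k$. Set $w^*=b_0$.

Each of the first $T_0$ tasks, called the *old tasks*, draws $b_i$ with probability $p_i$. All their labels are zero, so $w_t=0$ for $t\le T_0$. Let $i_*$ maximize $p_i$ among the directions absent from $\mathcal M_{T_0+1}$, and put $p_*=p_{i_*}$. If no direction is absent, put $p_*=0$. Bound (3) below is then trivial, so we always assume that $i_*$ exists.

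Let $\gamma=\sqrt{\varepsilon/(16k)}$. Set $u_i=\gamma^r$ if $p_i$ is the $r$-th largest distinct value in $p$. For an integer $n$ chosen later, define
$$u=\sum_{i=1}^ku_ib_i,\qquad\delta=\tfrac12\min_iu_i,\qquad v_j=u-\frac jn\,b_0\quad(0\le j\le n).$$
Then $\|v_j\|\le2$ and $v_0^\top b_0=0$. Also, $u_i\le\gamma u_{i_*}$ whenever $p_i<p_*$.

Every later task will be a point mass. Thus $\mathcal L_t(w_t)=0$ for all $t$.

**Lemma 4.** *Suppose the final error $z=z_T$ satisfies:*

1. *$\|z\|^2\ge1-\varepsilon/4$;*
2. *$|v_n^\top z|\le\gamma$;*
3. *$|b_i^\top z|\le2\gamma$ whenever $p_i<p_*$;*
4. *its component orthogonal to $b_0,\dots,b_k$ has squared norm at most $\varepsilon/4$.*

*Then*
$$F_T\ge\frac{T_0}{T-1}(1-\varepsilon)p_*.\tag{3}$$

*Proof.* By condition 2, $|b_0^\top z|\le\|u\|+\gamma\le2\gamma\sqrt k$. So $b_0$ and the directions with $p_i<p_*$ together carry squared norm at most $8k\gamma^2=\varepsilon/2$. The directions with $p_i\ge p_*$ therefore carry at least $1-\varepsilon$. Each old task has final error at least $(1-\varepsilon)p_*$, and the other terms of $F_T$ are nonnegative. □

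## B Reservoir Sampling and Oblivious Schedules

### B.1 Proof of the lower bound in Theorem 1

If $\Lambda_d\le4$, take $w^*=0$. Otherwise $d\ge54$, and $a=\min\{\log(d-2),W(M)\}\ge\Lambda_d-0.1$. The distribution $p$ of Lemma 3 has $k\le d-1$ atoms, so the setup of Appendix A.3 fits in $\mathbb R^d$. Fix $n$ large in terms of $p$ and $\varepsilon$, as required in Step 2.

**Step 1: choosing a window.** For a start time $\tau>T_0$ and a length $g$, let $t_j=\tau+2g(j-1)$ and $T=\tau+2ng-1$. Round $j\in\{1,\dots,n\}$ is the interval $[t_j,t_j+2g)$. Call the schedule *good* if, for every $j$:

- (A) no sample of task $t_j$ is in $\mathcal M_{t_j+g}$;
- (B) every old sample replayed anywhere in $[\tau,T]$ is replayed in the second half of round $j$.

We find deterministic $\tau$ and $g$ for which the schedule is good with probability at least $1-\varepsilon$, and for which $T-T_0$ is bounded independently of $T_0$.

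Put $L=\lceil4nM/\varepsilon\rceil$, $g_\ell=L(2n)^\ell$ and $\rho=\lceil2nM(g_L+1)/\varepsilon\rceil$. Draw $\tau$ uniformly from $\{T_0+1,\dots,T_0+\rho\}$, independently of the schedule. Let $\nu(g)$ be the expected number of distinct old samples replayed in $[\tau,\tau+g)$. All such samples belong to $\mathcal M_{T_0+1}$, so $\nu$ is nondecreasing with values in $[0,M]$. Hence some $g=g_\ell$ with $0\le\ell<L$ satisfies $\nu(2ng)-\nu(g)\le M/L$.

Shifting $\tau$ by at most $2ng$ changes its law by at most $2ng/\rho$ in total variation. The second half of round $j$ therefore replays at least $\nu(g)-2ngM/\rho$ distinct old samples in expectation. By Markov's inequality, (B) fails for a given $j$ with probability at most $M/L+2ngM/\rho$.

A task $t$ with a sample in $\mathcal M_{t+g}$ occupies a slot in $g$ consecutive buffers. Among $\rho$ consecutive tasks, at most $M(\rho+g)/g$ can do so. Thus (A) fails for a given $j$ with probability at most $M/g+M/\rho$.

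The total failure probability is at most $nM(2/L+(g_L+1)/\rho)\le\varepsilon$. Fix a value of $\tau$ for which this bound holds.

**Step 2: moving the error.** Let task $t_j$ be the point mass at $v_j/\|v_j\|$. Give all other tasks after $T_0$ the zero feature. Fix a good schedule. Let $\mathcal I$ index the old directions replayed in $[\tau,T]$, and let $Q$ project onto their complement. Note that $i_*\notin\mathcal I$.

Let $y_j$ be the error at the end of round $j$, with $y_0=b_0$. By (A), the only nonzero training features in round $j$ are the $b_i$ with $i\in\mathcal I$ and, in its first half only, the normalized $v_j$. By (B), the second half sets all coordinates in $\mathcal I$ to zero. So $Qy_j=y_j$.

Put $U_j=\operatorname{range}(Q)\cap v_j^\perp$ and $D_j=\operatorname{dist}(y_{j-1},U_j)$. Then
$$D_j=|v_j^\top y_{j-1}|/\|Qv_j\|,$$
where $\|Qv_j\|\ge\delta$ is nondecreasing in $j$.

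Every projection in round $j$ fixes $U_j$ pointwise. It therefore lowers the squared norm of the error and its squared distance to $U_j$ by the same amount. The first projection moves the error by at least $|v_j^\top y_{j-1}|/\|v_j\|\ge\delta D_j/2$. With $\theta=\sqrt{1-\delta^2/4}$, we obtain
$$\operatorname{dist}(y_j,U_j)\le\theta D_j,\qquad D_{j+1}\le\theta D_j+\frac1{n\delta},\qquad D_1\le\frac1{n\delta}.$$
Thus $D_j\le C/n$, where $C=1/(\delta(1-\theta))$. The total loss of squared norm is at most $\sum_jD_j^2\le C^2/n$, and $|v_n^\top y_n|\le2C/n$. Conditions 1 and 2 of Lemma 4 hold for large $n$, and condition 4 is trivial.

Each update is a linear combination of training features. Hence there is one scalar $\mu$ with $b_i^\top y_n=\mu u_i$ for all $i\in\{1,\dots,k\}\setminus\mathcal I$. Since $|\mu|u_{i_*}\le1$ and the coordinates in $\mathcal I$ vanish, condition 3 holds.

**Step 3: taking expectations.** Given the schedule, the features in $\mathcal M_{T_0+1}$ are at most $M$ independent draws from $p$. Since $F_T\ge0$ for this sequence, Lemmas 3 and 4 give
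$$\mathbb E[F_T]\ge\frac{T_0}{T-1}(1-\varepsilon)^2\,\frac{a-3.4}{M}.$$
Let $T_0\to\infty$ and then $\varepsilon\to0$. □

### B.2 Proof of the upper bound in Theorem 1

Reveal the indices in $\mathcal M_T$ in random order, together with their features. After $j$ draws, let $Q_j$ project onto the complement of the revealed features, and put
$$V_j=\frac1N\,Q_j\Big(\sum_{i\text{ not yet drawn}}\mathbb E[x_ix_i^\top]\Big)Q_j.$$
For the next draw, the matrix in Lemma 1 is $R=\frac N{N-j}V_j\succeq V_j$. Also $V_{j+1}\preceq Q_{j+1}V_jQ_{j+1}$.

Take either $\varphi_j(r)=e^{jr}$ or $\varphi_j(r)=re^{jr}$. These functions are nonnegative, nondecreasing and convex, and $(1-r)\varphi_{j+1}(r)\le\varphi_j(r)$. Conditionally on the first $j$ draws, Lemma 1 gives
$$\mathbb E\operatorname{tr}[Q_{j+1}\varphi_{j+1}(V_{j+1})]\le\operatorname{tr}[\varphi_{j+1}(V_j)(Q_j-V_j)]\le\operatorname{tr}[Q_j\varphi_j(V_j)].$$
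For $Z=\|V_M\|$, the two choices yield $\mathbb Ee^{MZ}\le d+1$ and $\mathbb E[Ze^{MZ}]\le\operatorname{tr}\bar\Sigma\le1$. The added $1$ covers the case $Q_M=0$. Jensen's inequality gives $\mathbb EZ\le\Lambda_d/M$.

Conditionally on the drawn indices, Lemma 2 bounds the expected norm of their contribution to $Q_M\bar\Sigma Q_M$ by $\log(M+1)/N$. Add the two parts and apply (1). □

## C Data-Dependent Memory Buffers

### C.1 Proof of the lower bounds in Theorem 2

Use the setup of Appendix A.3 with further orthonormal vectors $f_1,\dots,f_n$. Put
$$\kappa^2=16M/\varepsilon,\qquad C=1+\kappa^2/\delta^2,\qquad n=\big\lceil\max\{4C^2/\varepsilon,\;C/\gamma\}\big\rceil.$$
Let $T=T_0+n$, and let task $T_0+j$ be the point mass at the normalization of $\tilde v_j=v_j+\kappa f_j$. We verify the conditions of Lemma 4 for every possible sequence of stored buffers. Write $y_j=z_{T_0+j}$.

**Conditions 1 and 2.** Let $Q_j$ project onto the complement of the features in $\mathcal M_{T_0+j}$, and put $h_j=Q_jv_j$. Consider
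$$\xi=b_{i_*}-\frac{u_{i_*}}\kappa\sum_lf_l,$$
where $l$ runs over the distinct constraints $\tilde v_l$ in this buffer. The vector $\xi$ is orthogonal to the buffer, $\|\xi\|^2\le1+M/\kappa^2\le4$, and $\xi^\top v_j=u_{i_*}$. Hence $\|h_j\|\ge\delta$.

By whole replay, $y_{j-1}$ is already orthogonal to $\mathcal M_{T_0+j}$. The vector $f_j$ is orthogonal to $y_{j-1}$, to $h_j$ and to the buffer. With $r_j=v_j^\top y_{j-1}$, the update is therefore
$$y_j=y_{j-1}-r_j\frac{h_j+\kappa f_j}{\|h_j\|^2+\kappa^2},\qquad v_j^\top y_j=\frac{\kappa^2r_j}{\|h_j\|^2+\kappa^2}.$$
It follows that $|r_1|=1/n$ and $|r_{j+1}|\le(1-1/C)|r_j|+1/n$. So
$$|v_j^\top y_j|\le|r_j|\le C/n.\tag{4}$$
The total loss of squared norm is at most $\sum_jr_j^2\le C^2/n\le\varepsilon/4$. Together with (4), this proves conditions 1 and 2.

**Condition 3.** Write $y_j-y_{j-1}$ as a combination of training features, and let $\mu_j$ be the sum of the coefficients of the vectors $\tilde v_l$. For every old direction $b_i$ absent from the current buffer,
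$$b_i^\top(y_j-y_{j-1})=\mu_ju_i.$$
Let $\sigma$ be the last step at which $b_i$ is in the buffer, or $0$ if there is none. Then $b_i^\top y_\sigma=0$. Since $b_{i_*}$ is absent throughout,
$$b_i^\top y_n=\frac{u_i}{u_{i_*}}\,b_{i_*}^\top(y_n-y_\sigma).$$
Its absolute value is at most $2\gamma$ when $p_i<p_*$.

**Condition 4.** Let $\tau_l\in[l,n]$ be the last step that trains on $\tilde v_l$. The $f_l$ coordinate does not change afterwards, and $\tilde v_l^\top y_{\tau_l}=0$. By (4),
$$\kappa|f_l^\top y_n|=|v_l^\top y_{\tau_l}|\le\frac{\tau_l-l}{n}+\frac Cn.$$
Constraint $l$ occupies a buffer slot at each step $l+1,\dots,\tau_l$. Thus $\sum_l(\tau_l-l)\le Mn$, and each summand is at most $n$. Consequently,
$$\sum_l(f_l^\top y_n)^2\le\frac{2M+2C^2/n}{\kappa^2}\le\frac\varepsilon4.$$
This proves (3) for every selection rule.

**Part (a).** We may assume $W(M)>4$. Take $p$ from Lemma 3 with $a=W(M)$. During the old tasks, every feature has norm one, and all labels, iterates, predictions, losses and gradients are zero. A score-based rule therefore chooses the indices in $\mathcal M_{T_0+1}$ independently of their features. So $\mathbb Ep_*\ge(W(M)-3.4)/M$. In (3), let $T_0\to\infty$ and then $\varepsilon\to0$.

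**Part (b).** Take $p$ uniform on $M+1$ directions. Every buffer misses one, so $p_*=1/(M+1)$ with certainty. Take the same limits. □

For Remark 2, a uniform $p$ has $\delta=\gamma/2$. Then $n$, $d=k+n+1$ and $T_0=\lceil n/\varepsilon\rceil$ are polynomial in $kM/\varepsilon$. For score-based rules, take $\varepsilon=1/M$ and the value of $k$ in Appendix D.1 with $m=M$. The variance bound there shows that $p_*=1/k$ with probability $1-o(1)$.

### C.2 Proof of the upper bounds in Theorem 2

For an index set $B$, let $Q_B$ project onto the complement of $\{x_i:i\in B\}$. By (1) and (2), it suffices to prove the next two lemmas. The rule with lookahead stores the samples selected by Lemma 5 as they arrive.

**Lemma 5.** *For $S=\sum_ix_ix_i^\top$, some $B$ with $|B|\le M$ has $\|Q_BSQ_B\|\le\operatorname{tr}S/(M+1)$.*

*Proof.* Fix $\phi>\operatorname{tr}S$ and define $\Phi_\beta(R)=\operatorname{tr}[R(I-\beta R)^{-1}]$. For $R=Q_BSQ_B$ and $\beta=|B|/\phi$, we maintain $\beta R\prec I$ and $\Phi_\beta(R)<\phi$. This holds for $B=\emptyset$. It implies $\beta'R\prec I$ for $\beta'=\beta+1/\phi$.

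If $R=0$, stop. Otherwise let $Y=(I-\beta'R)^{-1}$ and $y_i=Q_Bx_i$. Adding an index with $y_i\ne0$ compresses $R$ to a matrix $R'$ with $\beta'R'\prec I$. The inverse of the compression of $Y^{-1}$ to $y_i^\perp$ is $Y-Yy_iy_i^\top Y/(y_i^\top Yy_i)$. Taking traces gives
$$\Phi_{\beta'}(R')=\Phi_{\beta'}(R)-\frac{y_i^\top RY^2y_i}{y_i^\top Yy_i}.$$
Let $c_l$ be the eigenvalues of $RY$. Since $\sum_iy_iy_i^\top=R$, the numerators sum to $\sum c_l^2$ and the denominators sum to $\sum c_l$. So some $i$ gives $\Phi_{\beta'}(R')\le\sum c_l-\sum c_l^2/\sum c_l$.

Now $\Phi_\beta(R)=\sum c_l/(1+c_l/\phi)$, so Cauchy–Schwarz yields
$$\Big(\sum c_l\Big)^2\le\Phi_\beta(R)\sum c_l(1+c_l/\phi)<\phi\sum c_l+\sum c_l^2.$$
Hence $\Phi_{\beta'}(R')<\phi$. After at most $M$ steps, $\|R\|<\phi/(M+1)$. Let $\phi\downarrow\operatorname{tr}S$. □

**Lemma 6.** *For vectors of norm at most one arriving one at a time, a deterministic rule using $O(Md)$ real numbers maintains sets $B_n\subseteq B_{n-1}\cup\{n\}$ with $|B_n|\le M$ and $\|Q_{B_n}S_nQ_{B_n}\|\le22n/M$, where $S_n=\sum_{i\le n}x_ix_i^\top$.*

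*Proof.* Maintain the Frequent Directions sketch $K_n$, starting at $K_0=0$. To form it, subtract the $(M+1)$-th largest eigenvalue of $K_{n-1}+x_nx_n^\top$ (zero if $d\le M$) from all its eigenvalues, and replace negative values by zero. Then $K_n$ has rank at most $M$. Each subtraction of $\eta$ lowers the trace by $(M+1)\eta$, so
$$0\preceq K_n\preceq K_{n-1}+x_nx_n^\top,\qquad S_n\preceq K_n+\frac n{M+1}I.\tag{5}$$

For weights $a_i\ge0$ and $A=\sum a_ix_ix_i^\top$, define
$$\Psi(a;K,\lambda)=\sum_ia_i-\lambda\log\det\Big(I+\frac{A-K}\lambda\Big),$$
with value $+\infty$ unless the matrix is positive definite. Put $\lambda_n=21n/M$. The rule keeps the first $M$ samples. Afterwards it keeps the $M$-subset of $B_{n-1}\cup\{n\}$ that supports weights with the smallest value of $\Psi(a;K_n,\lambda_n)$.

We use three facts.

1. $\Psi$ is nondecreasing in $K$. It is nonincreasing in $\lambda$, because $\lambda\log(1+r/\lambda)$ is nondecreasing on its domain.
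2. Since $K\succeq0$, Hadamard's inequality for the weighted Gram matrix gives $\Psi\ge\lambda\sum_i\psi(a_i/\lambda)$, where $\psi(\alpha)=\alpha-\log(1+\alpha)$. In particular, finite minima are attained.
3. Put $q(x)=x^\top(I+(A-K)/\lambda)^{-1}x$. Adding $cxx^\top$ to $A-K$ multiplies the determinant by $1+cq(x)/\lambda$, and preserves positive definiteness if this factor is positive. Thus $\partial\Psi/\partial a_i=1-q(x_i)$, and $q(x_i)\le1$ at a minimizer.

We show by induction that the minimum on $B_n$ is at most $2.7n$. For $n\le M$, unit weights give $\Psi\le n$.

Let $n>M$ and $\lambda=\lambda_n>21$. Minimize $\Psi(\cdot\,;K_{n-1},\lambda)$ on $B_{n-1}$. By fact 1, the value is at most $2.7(n-1)$. Since $2.7/21<\psi(0.6)$, fact 2 gives an index $l\in B_{n-1}$ with $\alpha=a_l/\lambda<0.6$.

*Case $q(x_n)\le2.5$.* Keep the weights and add $x_nx_n^\top$ to $K$. This raises $\Psi$ by at most $-\lambda\log(1-2.5/\lambda)\le21\log(21/18.5)<2.7$.

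*Case $q(x_n)>2.5$.* Give $x_n$ weight $0.6\lambda$. This lowers $\Psi$ by at least $\lambda(\log2.5-0.6)$ and does not increase $q(x_l)$. Then remove $l$, which raises $\Psi$ by at most
$$\lambda\big(-\alpha-\log(1-\alpha)\big)\le\lambda(\log2.5-0.6).$$
Finally add $x_nx_n^\top$ to both $A$ and $K$, at a cost of $1$.

In both cases, replacing $K$ by $K_n$ cannot increase $\Psi$. This completes the induction. Finiteness of $\Psi$ implies $K_n\prec A+\lambda_nI$ for some $A$ with $Q_{B_n}A=0$. Combining this with (5) proves the lemma. □

## D Fresh and Full Rehearsal Memory Buffers

Sampling $M$ past tasks with or without replacement gives laws within total variation distance $M^2/(T-1)$. All errors are at most one. When bounding $\mathfrak F_\infty$, we may therefore take the final fresh samples to be independent, each with second moment $\bar\Sigma$.

### D.1 Proof of Theorem 3

**Upper bounds.** For the fresh buffer, condition on $z_{T-1}$ and $\mathcal D_T$. Apply Lemma 2 with $z=z_{T-1}$ and $\Gamma=M\bar\Sigma$.

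For full rehearsal the projections are nested, so $z_T$ is the projection of $w^*$ onto the complement of all samples. Condition on $\mathcal D_T$ and apply Lemma 2 with $z=w^*$ and $\Gamma=N\bar\Sigma$. In both cases (1) gives the result.

**Lower bounds.** Let $m=M$ for the fresh buffer and $m=N$ for full rehearsal. For large $m$, put
$$\ell=\log m-2\log\log m,\qquad k=\lceil m/\ell\rceil,\qquad\mu=k(1-1/k)^m.$$
Then $\mu\ge(m/\ell)e^{-\ell-\ell^2/m}\ge\frac12\log m$.

Set $w^*=b_0$. Let the first $T-1$ tasks be uniform on $b_1,\dots,b_k$, and let the last task be the point mass at the normalization of $\sum_{i=1}^kb_i-\sqrt\mu\,b_0$.

Let $X$ count the directions missed by the $m$ samples replayed at task $T$. Then $\mathbb EX=\mu$, and $\operatorname{Var}X\le\mu$ because the events of being missed are negatively correlated. Since $z_{T-1}=b_0$,
$$z_T=b_0+\frac{\sqrt\mu}{X+\mu}\Big(\sum_{i\text{ missed}}b_i-\sqrt\mu\,b_0\Big).$$
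Therefore
$$F_T=\frac{\mu X}{k(X+\mu)^2}\ge\frac1{4k}\Big(1-\frac{(X-\mu)^2}{\mu^2}\Big),$$
and $\mathbb E[F_T]\ge(1-1/\mu)/(4k)\ge(\ell-O(1))/(4m)$. □

### D.2 Proof of Proposition 1

List the $M$ available samples in random order and append one further draw, giving $x_1,\dots,x_{M+1}$. Let $y_j$ be the projection of $z_{T-1}$ onto the complement of $\mathcal D_T$ and $x_1,\dots,x_j$. Then $z_T=y_J$. Since $x_{j+1}^\top y_{j+1}=0$,
$$\sum_{j=0}^M(x_{j+1}^\top y_j)^2\le\sum_{j=0}^M\|y_j-y_{j+1}\|^2\le1.$$

In (a), the $j$-th term on the left has conditional expectation $y_j^\top\bar\Sigma y_j$. Averaging over $J$ and using (1) proves the claim.

In (b), take $N>M$ and condition on all the data. This determines $z_{T-1}$, because nothing has been replayed yet. The $x_j$ are then drawn without replacement from the $N$ past samples. Since $y_j$ is orthogonal to the earlier draws, the $j$-th term has conditional expectation $y_j^\top Sy_j/(N-j)\ge y_j^\top Sy_j/N$. By (1) and (2), $\mathbb E[F_T]\le1/(M+1)+N^{-1/2}$. □
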